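# Sparse Quasi-Newton Updates with Positive Definite Matrix Completion under an Incorrect Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract** The sparse quasi-Newton update MCQN has been analyzed under the assumption that the Hessian has the prescribed sparsity pattern. We ask what happens when it does not, and find that the answer depends on the parameter in Broyden's family. Suppose that all Hessians lie within a small relative distance δ of one positive definite matrix with the pattern. Then, for Hoshino's parameter and for every fixed parameter strictly between DFP and BFGS, the method converges from any initial point and any positive definite initial matrix. With unit steps or exact line searches, its R-linear factor is O(δ), independently of the dimension and of the pattern. If δ is not small, every fixed positive parameter, including BFGS, can fail on a strictly convex quadratic with the diagonal pattern and exact line searches. In contrast, for block diagonal patterns, Hoshino's parameter with Wolfe line searches gives linear convergence on every uniformly convex function with a bounded continuous Hessian.

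**Keywords** Quasi-Newton method · Sparsity · Positive definite matrix completion · Broyden's family · Global convergence

## 1 Introduction

We study quasi-Newton methods for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is twice continuously differentiable. Given the gradient $g_k=\nabla f(x_k)$, a positive definite matrix $H_k$ and a stepsize $\alpha_k>0$, such a method sets

$$x_{k+1}=x_k-\alpha_kH_kg_k. \tag{1.2}$$

With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, Broyden's family produces the matrix

$$W_k=H_k-\frac{H_ky_ky_k^{\rm T}H_k}{y_k^{\rm T}H_ky_k}+\frac{s_ks_k^{\rm T}}{s_k^{\rm T}y_k}+\phi_kv_kv_k^{\rm T},\qquad v_k=\sqrt{y_k^{\rm T}H_ky_k}\left(\frac{s_k}{s_k^{\rm T}y_k}-\frac{H_ky_k}{y_k^{\rm T}H_ky_k}\right). \tag{1.3}$$

DFP is the member $\phi_k=0$ and BFGS is the member $\phi_k=1$.

Let $F$ be a symmetric set of index pairs that contains the diagonal, and let $\mathcal S$ be the space of symmetric matrices vanishing outside $F$. Among the positive definite matrices that agree with $W_k\succ0$ on $F$, exactly one has maximum determinant, and it is the only one whose inverse lies in $\mathcal S$ [9]. The MCQN update of Yamashita [16] takes this matrix as $H_{k+1}$, so that

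$$(H_{k+1})_{ij}=(W_k)_{ij}\ \text{ for }(i,j)\in F,\qquad H_{k+1}^{-1}\in\mathcal S. \tag{1.4}$$

The completion has a closed form when the graph of $F$ is chordal. Our analysis does not require chordality.

Yamashita [16] proved local and superlinear convergence of MCQN with DFP. Dai and Yamashita [5] extended this to $\phi_k\in[0,1]$, and observed that $\phi_k=4$ or $5$ works even better in their experiments. Both theorems assume that the Hessian belongs to $\mathcal S$ and that $H_0$ is close to its inverse. Global convergence for uniformly convex functions was obtained in [4] for $n=2$. Kanamori and Ohara [11] interpreted the completion as a Bregman projection.

In practice $F$ is chosen by the user, who may drop small entries, delete edges to avoid fill-in, or keep only the diagonal. The last choice gives diagonal updates of the kind that Gilbert and Lemaréchal [8] used for scaling. Because MCQN does not enforce the secant equation, it is well defined for every such choice. *Does it still converge when the pattern is incorrect?* We have not found this question in the literature.

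To measure the error in the pattern, we suppose that a positive definite $Z\in\mathcal S$ and a number $\delta\in[0,1)$ satisfy

$$(1-\delta)Z\preceq\nabla^2f(x)\preceq(1+\delta)Z. \tag{1.5}$$

Thus $\kappa=(1+\delta)/(1-\delta)$ bounds the condition number that remains after preconditioning by $Z$. The method knows neither $Z$ nor $\delta$. For a strictly convex quadratic, one can take $\delta=0$ exactly when the pattern is correct. Every uniformly convex function with a bounded Hessian satisfies (1.5) for some $\delta<1$.

Our convergence results concern parameters such that, for some $K\geqslant1$,

$$\phi_k\geqslant\frac1{K(1+\gamma_k)},\qquad1-\phi_k\geqslant\frac{\gamma_k}{K(1+\gamma_k)},\qquad\text{where }\gamma_k=\frac{y_k^{\rm T}H_ky_k}{s_k^{\rm T}y_k}. \tag{1.6}$$

This covers all sequences $\phi_k\in[1/K,1-1/K]$. The case $K=1$ is the self-dual choice $\phi_k=1/(1+\gamma_k)$ of Hoshino [10]. We prove the following.

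(i) *Small errors are harmless, for every pattern.* Under (1.6) and for small $\delta$, MCQN converges from any $x_0$ and any $H_0\succ0$, with unit steps or strong Wolfe line searches. With unit steps or exact line searches, the R-linear factor is $O(K\delta)$. For Hoshino's parameter and exact line searches, $\kappa\leqslant2$ is enough for convergence.

(ii) *Large errors defeat every fixed positive parameter.* For each constant $\phi>0$, there is a strictly convex quadratic on which MCQN with the diagonal pattern and exact line searches converges to a nonstationary point. For $\phi>1$ this happens with $n=3$, from an open set of initial data.

(iii) *For block diagonal patterns, Hoshino's parameter tolerates errors of any size.* With Wolfe line searches, it reduces the objective gap by a factor $\epsilon$ in $O(\kappa^3\ln(1/\epsilon))$ iterations, apart from a term that depends on $H_0$.

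To our knowledge, (i) and (iii) are the first global convergence theorems for MCQN in arbitrary dimension, even when the pattern is correct. Gradient methods that compete with the best diagonal preconditioner, with a better dependence on $\kappa$, have been designed by other means [7, 12]. Statement (iii) concerns a classical update formula without safeguards.

We use the function $\psi$ of Byrd and Nocedal [1], as in [5], and average its decrements in the manner of Rodomanov and Nesterov [15]. The quantity $g_k^{\rm T}H_kg_k$ and the joint use of the traces of $H_k$ and $H_k^{-1}$ come from Powell's analysis of DFP [14]. The main new observation behind (i) is that the determinant gained by the completion, which is discarded in [5], controls the effect of the completion on $g_k^{\rm T}H_kg_k$. This removes the need for bounds on $H_k$.

Section 2 contains the estimates for one iteration. Statements (i) and (iii) are proved in Sect. 3 and statement (ii) in Sect. 4. Section 5 describes the cases that remain open.

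## 2 Properties of the MCQN Update

Throughout, $H_0\succ0$ and $\phi_k\geqslant0$. We assume that $g_k\neq0$ for all $k$, since otherwise the method stops. In this section we fix a positive definite $Z\in\mathcal S$ and require (1.5) only on the segment $[x_k,x_{k+1}]$. Put $B_k=H_k^{-1}$ and

$$\tilde s_k=Z^{1/2}s_k,\quad\tilde y_k=Z^{-1/2}y_k,\quad\tilde g_k=Z^{-1/2}g_k,\quad\tilde H_k=Z^{1/2}H_kZ^{1/2},\quad\tilde W_k=Z^{1/2}W_kZ^{1/2},\quad\tilde B_k=\tilde H_k^{-1}.$$

Norms are Euclidean. Besides $\gamma_k$, we use the scalars

$$\sigma_k=s_k^{\rm T}y_k,\quad\beta_k=\frac{s_k^{\rm T}B_ks_k}{\sigma_k},\quad m_k=\beta_k\gamma_k-1\geqslant0,\quad a_k=g_k^{\rm T}H_kg_k,$$

$$\theta_k=1-\frac{g_{k+1}^{\rm T}s_k}{g_k^{\rm T}s_k},\quad M_k=\frac{\|\tilde s_k\|^2}{\sigma_k},\quad N_k=\frac{\|\tilde y_k\|^2}{\sigma_k}.$$

The index $k$ is dropped when only one iteration is involved. By (1.2),

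$$-g^{\rm T}s=\alpha a=\sigma/\theta,\qquad\beta\sigma=\alpha^2a,\qquad\alpha=\theta\beta. \tag{2.1}$$

We have $\tilde y=\bar G\tilde s$, where $\bar G$ is the mean of $Z^{-1/2}\nabla^2fZ^{-1/2}$ over the segment. If the spectrum of $\bar G$ lies in $[\mu,L]$, then $(\bar G-\mu I)(LI-\bar G)\succeq0$, and therefore

$$N+\mu LM\leqslant\mu+L. \tag{2.2}$$

With $\mu=1-\delta$ and $L=1+\delta$ we obtain

$$1-\delta\leqslant1/M\leqslant N\leqslant1+\delta,\qquad MN\leqslant1/(1-\delta^2). \tag{2.3}$$

The determinant of (1.3) is given by the standard formula [2, 5]

$$\det W_k=\det H_k\,(1+\phi m)/\gamma. \tag{2.4}$$

Let $\omega(t)=t-1-\ln t$. If $t>0$ and $\omega(t)\leqslant u$, then

$$(t-1)^2\leqslant2u\max\{1,t\},\qquad|t-1|\leqslant u+\sqrt{2u},\qquad t^{-1/2}\leqslant{\rm e}^{u/2}\min\{\sqrt{\rm e},\,1+\sqrt{2u}\}. \tag{2.5}$$

The first inequality follows from $\omega(t)=\int_1^t(r-1)r^{-1}{\rm d}r$, and it implies the second for $t\leqslant1$. For $t>1$, use $\omega(1+\sqrt{2u}+u)\geqslant u$. The third inequality is trivial for $t\geqslant1$. For $t<1$, it follows from $1/t={\rm e}^{\omega(t)+1-t}$, from $1-t\leqslant\min\{1,\sqrt{2u}\}$, and from ${\rm e}^{r/2}\leqslant1+r$ on $[0,1]$.

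Define the potential and the gain of the completion by

$$\Psi_k={\rm tr}(\tilde H_k)-\ln\det(\tilde H_k)-n,\qquad\Delta_k=\ln\det H_{k+1}-\ln\det W_k.$$

The potential is the sum of $\omega$ over the eigenvalues of $\tilde H_k$, so it is nonnegative.

**Lemma 2.1** *Let $\nu_k=g_{k+1}^{\rm T}W_kg_{k+1}/a_{k+1}$. Then*

$${\rm tr}(\tilde H_{k+1})={\rm tr}(\tilde W_k),\qquad\omega(\nu_k)\leqslant\Delta_k,\qquad\|\tilde g_k\|^2\leqslant{\rm e}^{1+\Psi_k}a_k.$$

*Proof* By (1.4), ${\rm tr}(YH_{k+1})={\rm tr}(YW_k)$ for all $Y\in\mathcal S$. The choice $Y=Z$ gives the first relation, as in [5]. The choice $Y=B_{k+1}$ shows that the eigenvalues $\lambda_i$ of $B_{k+1}W_k$ sum to $n$. Hence $\Delta_k=-\sum\ln\lambda_i=\sum\omega(\lambda_i)$. The quotient $\nu_k$ lies between the extreme $\lambda_i$, and $\omega$ is convex and nonnegative. This proves the second relation. In the same way $\omega(a_k/\|\tilde g_k\|^2)\leqslant\Psi_k$, and (2.5) gives the third. □

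**Lemma 2.2** *For any $\alpha_k>0$,*

$$\nu_k\frac{a_{k+1}}{a_k}=\frac{m(1+\phi m)}{1+m}+\beta(\theta-1)^2.$$

*Proof* Since $Wy=s$, we have $g_{k+1}^{\rm T}Wg_{k+1}=g^{\rm T}Wg+2g^{\rm T}s+\sigma$. By (1.3), this equals

$$a-\frac{(g^{\rm T}Hy)^2}{y^{\rm T}Hy}+\phi(g^{\rm T}v)^2+\frac{(g^{\rm T}s+\sigma)^2}{\sigma}.$$

From $g^{\rm T}Hy=-\sigma/\alpha$ and (2.1) we find

$$\frac{(g^{\rm T}Hy)^2}{y^{\rm T}Hy}=\frac a{1+m},\qquad(g^{\rm T}v)^2=\frac{am^2}{1+m},\qquad\frac{(g^{\rm T}s+\sigma)^2}\sigma=a\beta(\theta-1)^2.$$

Substitution completes the proof. □

Next, put

$$u_k=\omega(\gamma_k),\qquad\xi_k=\ln(1+\phi_km_k),\qquad J_k=\tfrac12u_k+\xi_k+\Delta_k.$$

All these numbers are nonnegative. In [5] the error term in the recursion for the potential is proportional to ${\rm tr}(\tilde H_k)$, which permits exponential growth when $\delta$ does not tend to zero. Under (1.6), the error term is independent of $H_k$ and of second order in $\delta$.

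**Lemma 2.3** *If (1.6) holds and $K\delta^2\leqslant1/64$, then*

$$\Psi_{k+1}\leqslant\Psi_k-J_k+7K\delta^2,\qquad m_k\leqslant3KJ_k{\rm e}^{J_k}.$$

*Proof* Let $p=\tilde s/\sigma$ and $w=p-\tilde H\tilde y/(\gamma\sigma)$. By (1.3),

$${\rm tr}(\tilde W)-{\rm tr}(\tilde H)=M-\gamma\sigma\left[\|p\|^2-2p^{\rm T}w+(1-\phi)\|w\|^2\right].$$

Since $w\perp\tilde y$, we may replace $p$ in the middle term by its component $p_\perp$ orthogonal to $\tilde y$. The bracket is then at least $\|p\|^2-\|p_\perp\|^2/(1-\phi)$. By (2.3), $\|p_\perp\|^2=(1-1/(MN))\|p\|^2\leqslant\delta^2\|p\|^2$. Using $\sigma\|p\|^2=M$ and (1.6), we get

$${\rm tr}(\tilde W)-{\rm tr}(\tilde H)\leqslant M\left[1-\gamma+K\delta^2(1+\gamma)\right].$$

Together with (2.4) and Lemma 2.1, this yields

$$\Psi_{k+1}-\Psi_k\leqslant-u-\xi-\Delta+(M-1)(1-\gamma)+MK\delta^2(1+\gamma).$$

As $\delta\leqslant1/8$, we have $|M-1|\leqslant8\delta/7\leqslant1/7$. By (2.5), $|1-\gamma|\leqslant u+\sqrt{2u}$, and hence $1+\gamma\leqslant3+3u/2$. Consequently,

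$$(M-1)(1-\gamma)\leqslant\frac u7+\frac u4+\frac{128}{49}\delta^2,\qquad MK\delta^2(1+\gamma)\leqslant\frac{3u}{112}+\frac{24}7K\delta^2.$$

The sum of these bounds is at most $u/2+7K\delta^2$, which proves the first claim. For the second,

$$m=({\rm e}^\xi-1)/\phi\leqslant K(1+\gamma)\xi{\rm e}^\xi\leqslant3K\xi{\rm e}^{\xi+u/2}\leqslant 3KJ{\rm e}^J.\qquad\square$$

Finally, for Hoshino's parameter, the matrix (1.3) and its inverse are [10]

$$W=H+\frac{2ss^{\rm T}}\sigma-\frac{(s+Hy)(s+Hy)^{\rm T}}{\sigma(1+\gamma)},\qquad W^{-1}=B+\frac{2yy^{\rm T}}\sigma-\frac{(y+Bs)(y+Bs)^{\rm T}}{\sigma(1+\beta)}. \tag{2.6}$$

Since $\tilde y^{\rm T}(\tilde s+\tilde H\tilde y)=\sigma(1+\gamma)$, the Cauchy–Schwarz inequality and Lemma 2.1 give in this case

$${\rm tr}(\tilde H_{k+1})-{\rm tr}(\tilde H_k)\leqslant2M-(1+\gamma)/N. \tag{2.7}$$

## 3 Global and Linear Convergence

The theorems of this section use the following assumption. It places no condition on $x_0$ or on the accuracy of $H_0$.

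**Assumption 3.1** There are a positive definite $Z\in\mathcal S$ and $\delta\in[0,1)$ such that (1.5) holds for all $x\in\mathbb R^n$.

Then $f$ has a unique minimizer $x_*$, and $\|g_k\|$ is equivalent to $\|x_k-x_*\|$. We first consider stepsizes such that, for a fixed $c\in[0,1)$ and each $k$,

$$\alpha_k=1\qquad\text{or}\qquad|g_{k+1}^{\rm T}s_k|\leqslant c\,|g_k^{\rm T}s_k|. \tag{3.1}$$

Strong Wolfe steps satisfy (3.1). Unit steps and exact line searches satisfy it with $c=0$.

**Theorem 3.2** *Let $F$ be any pattern. Suppose that Assumption 3.1, (1.6) and (3.1) hold, and that $K\delta^2\leqslant1/64$. Then, for all $k\geqslant1$,*

$$\|\tilde g_k\|\leqslant\sqrt{{\rm e}\,a_0}\left[\left(c+12\sqrt{KE_k}\right){\rm e}^{2E_k}\right]^k,\qquad E_k=7K\delta^2+\frac{\Psi_0}k. \tag{3.2}$$

*In particular,*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\leqslant(c+32K\delta)\,{\rm e}^{14K\delta^2}, \tag{3.3}$$

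*and the right-hand side is less than one if $K\delta\leqslant(1-c)/40$.*

*Proof* Consider one iteration and let $r=|\beta^{1/2}-\beta^{-1/2}|$. If $\alpha=1$, then $\theta=1/\beta$ by (2.1), and $\sqrt\beta\,|\theta-1|=r$. Otherwise $\sqrt\beta\,|\theta-1|\leqslant c\sqrt\beta\leqslant c+r$. Since $\phi\leqslant1$, Lemma 2.2 gives in both cases

$$\sqrt{a_{k+1}/a_k}\leqslant\nu^{-1/2}\left(c+\sqrt m+r\right).$$

We have $\beta=(1+m)/\gamma$, $1/\beta\leqslant\gamma$ and $u\leqslant2J$. So (2.5) and Lemma 2.3 imply

$$r^2=\beta+\frac1\beta-2\leqslant\frac{m+(\gamma-1)^2}\gamma\leqslant(m+2u)\,{\rm e}^{1+u}\leqslant20KJ{\rm e}^{3J}.$$

By Lemma 2.1 and (2.5), $\nu^{-1/2}\leqslant{\rm e}^{J/2}\min\{\sqrt{\rm e},1+\sqrt{2J}\}$. Since $\sqrt2+\sqrt{\rm e}\,(\sqrt3+\sqrt{20})<12$, it follows that

$$\sqrt{a_{k+1}/a_k}\leqslant\left(c+12\sqrt{KJ_k}\right){\rm e}^{2J_k}.$$

Multiplying these inequalities and using the last relation of Lemma 2.1, we obtain

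$$\|\tilde g_k\|\leqslant\sqrt{{\rm e}\,a_0}\,\exp\Big(\tfrac12\Psi_k+2\sum_{j<k}J_j\Big)\prod_{j<k}\left(c+12\sqrt{KJ_j}\right).$$

Lemma 2.3 gives $\Psi_k+\sum_{j<k}J_j\leqslant kE_k$. Hence the exponential is at most ${\rm e}^{2kE_k}$. By the arithmetic–geometric mean inequality and the concavity of the square root, the product is at most $(c+12\sqrt{KE_k})^k$. This proves (3.2), and (3.3) follows from $12\sqrt7<32$. If $K\delta\leqslant(1-c)/40$, the bound in (3.3) is at most $(1-(1-c)/5)\,{\rm e}^{14(1-c)/1600}<1$. □

The linear dependence on $\delta$ in (3.3) cannot be improved. Take the diagonal pattern, the quadratic with Hessian $\left(\begin{smallmatrix}1&\delta\\\delta&1\end{smallmatrix}\right)$, a diagonal $H_0$ and $g_0=(1,0)^{\rm T}$. With exact line searches, the gradient alternates between the coordinate axes and $\|g_k\|=\delta^k$.

Nor can DFP be included when $c>0$. For the full pattern MCQN is the ordinary method. Liu et al. [13, Theorem 1] show that DFP with strong Wolfe steps can fail under (1.5) with $Z=I$ and any $\delta>0$.

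The constants in Theorem 3.2 are generous. For Hoshino's parameter, a direct calculation covers a much larger error.

**Theorem 3.3** *Let $F$ be any pattern, and suppose that Assumption 3.1 holds with $\kappa\leqslant2$. With $\phi_k=1/(1+\gamma_k)$ and exact line searches,*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\leqslant\tfrac34\sqrt{{\rm e}/2}<\tfrac78.$$

*Proof* Rescale $Z$ so that $\frac34Z\preceq\nabla^2f\preceq\frac32Z$, and let $t=\sqrt{1+\gamma}$. By (2.2), $2M\leqslant4-16N/9$. Thus (2.7) gives

$${\rm tr}(\tilde H_{k+1})-{\rm tr}(\tilde H_k)\leqslant4-\frac{16N}9-\frac{t^2}N\leqslant4-\frac{8t}3.$$

Here $\theta=1$ and $1+\phi m=\gamma(1+\beta)/t^2$. For $\Theta_k=\Psi_k+\frac12\ln a_k$, formula (2.4) and Lemma 2.2 therefore yield

$$\Theta_{k+1}-\Theta_k\leqslant4-\frac{8t}3+\frac12\ln\frac{t^2(\beta\gamma-1)}{\beta(1+\beta)}-\Delta-\frac12\ln\nu.$$

We have $\beta\gamma-1\leqslant(t-1)^2\beta(1+\beta)$, because the difference is $((t-1)\beta-1)^2$. The concave function $4-8t/3+\ln(t(t-1))$ attains its maximum $\ln\frac34$ at $t=\frac32$. By Lemma 2.1,

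$$-\Delta-\tfrac12\ln\nu\leqslant1-\nu+\tfrac12\ln\nu\leqslant\tfrac12\ln({\rm e}/2).$$

Hence $\Theta_{k+1}-\Theta_k\leqslant\ln(\frac34\sqrt{{\rm e}/2})$. The result follows, since Lemma 2.1 and $\Psi_k\geqslant0$ give $\|\tilde g_k\|\leqslant{\rm e}^{1/2+\Theta_k}$. □

We now remove the restriction on $\delta$ for block diagonal patterns, that is, for $F=\bigcup_i(I_i\times I_i)$ with $\{I_i\}$ a partition of the indices. We use the Wolfe conditions

$$f(x_{k+1})\leqslant f(x_k)+c_1g_k^{\rm T}s_k,\qquad g_{k+1}^{\rm T}s_k\geqslant c_2g_k^{\rm T}s_k,\qquad0<c_1<c_2<1. \tag{3.4}$$

**Theorem 3.4** *Let $F$ be block diagonal, and suppose that Assumption 3.1 holds with any $\delta<1$. If $\phi_k=1/(1+\gamma_k)$ and the steps satisfy (3.4), then for all $k\geqslant\max\{{\rm tr}(\tilde H_0),{\rm tr}(\tilde B_0)\}$,*

$$f(x_k)-f(x_*)\leqslant\exp\left(-\frac{c_1(1-c_2)\,k}{36\kappa^3}\right)\big(f(x_0)-f(x_*)\big).$$

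*Proof* Write $\mu=1-\delta$ and $L=1+\delta$. The matrix $H_{k+1}$ is the block diagonal part of $W_k$. For each block $I$ we have $(W_{II})^{-1}\preceq(W^{-1})_{II}$, and $Z^{-1}$ is block diagonal. Hence ${\rm tr}(\tilde B_{k+1})\leqslant{\rm tr}(\tilde W_k^{-1})$, and (2.6) gives

$${\rm tr}(\tilde B_{k+1})\leqslant{\rm tr}(\tilde B_k)+2N_k-X_k,\qquad X_k=\frac{\|\tilde y_k+\tilde B_k\tilde s_k\|^2}{\sigma_k(1+\beta_k)}.$$

Sum this inequality and (2.7) separately, and use (2.3). For $k$ as in the statement,

$$\sum_{j<k}(L+X_j)\leqslant4Lk,\qquad\sum_{j<k}(1+\gamma_j)\leqslant L\,{\rm tr}(\tilde H_0)+2\kappa k\leqslant3\kappa k. \tag{3.5}$$

At each iteration $\alpha\tilde g=\tilde y-(\tilde y+\tilde B\tilde s)$, so that

$$\alpha^2\|\tilde g\|^2\leqslant\sigma\left(\sqrt N+\sqrt{X(1+\beta)}\right)^2\leqslant\sigma(L+X)(2+\beta).$$

Since $\beta\geqslant1/\gamma$, we have $\beta^2/(2+\beta)\geqslant1/(2(1+\gamma)^2)$. Moreover $\theta\geqslant1-c_2$ by (3.4), and $\|\tilde g_j\|^2\geqslant2\mu(f(x_j)-f(x_*))$ by uniform convexity. With (2.1) we deduce

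$$-g_j^{\rm T}s_j\geqslant\frac{\theta_j\beta_j^2\|\tilde g_j\|^2}{(L+X_j)(2+\beta_j)}\geqslant(1-c_2)\,\eta_j\big(f(x_j)-f(x_*)\big),\qquad\eta_j=\frac{\mu}{(L+X_j)(1+\gamma_j)^2}.$$

By (3.4), iteration $j$ multiplies the objective gap by at most $\exp(-c_1(1-c_2)\eta_j)$. Finally, the arithmetic–geometric mean inequality and (3.5) give

$$\frac1k\sum_{j<k}\eta_j\geqslant\Big(\prod_{j<k}\eta_j\Big)^{1/k}\geqslant\frac\mu{4L(3\kappa)^2}=\frac1{36\kappa^3}.\qquad\square$$

If the pattern is correct at the solution, superlinear convergence is retained.

**Corollary 3.5** *Suppose that the hypotheses of Theorem 3.4 hold, or those of Theorem 3.2 with $K\delta\leqslant(1-c)/40$. Let $G_*=\nabla^2f(x_*)$ belong to $\mathcal S$, and let $\nabla^2f$ be Lipschitz continuous near $x_*$. Then*

$$\lim_{k\to\infty}\|(B_k-G_*)s_k\|/\|s_k\|=0. \tag{3.6}$$

*Thus $x_k\to x_*$ Q-superlinearly if $\alpha_k\equiv1$, or if $c_1<1/2$ and the unit step is taken whenever it satisfies (3.4).*

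*Proof* The iterates converge R-linearly. With $Z=G_*$, condition (1.5) therefore holds on $[x_k,x_{k+1}]$ for all large $k$, with numbers $\delta_k$ such that $\sum\delta_k^2<\infty$. Lemma 2.3 shows that $\Psi_k$ is bounded and that $J_k\to0$. Hence $H_k$ and $B_k$ are bounded, $\gamma_k\to1$, $m_k\to0$ and $\beta_k\to1$. Now (3.6) follows from $y_k-G_*s_k=o(\|s_k\|)$ and the identity

$$(Bs-y)^{\rm T}H(Bs-y)=\sigma(\beta+\gamma-2).$$

By the results of Dennis and Moré [6], (3.6) implies that unit steps eventually satisfy (3.4) when $c_1<1/2$, and that they converge Q-superlinearly. □

## 4 Examples of Nonconvergence

We show that no positive constant can replace Hoshino's parameter in Theorem 3.4. It follows that some restriction on $\delta$ is necessary for the convergence asserted in Theorem 3.2.

**Theorem 4.1** *Consider MCQN with the diagonal pattern, exact line searches and $\phi_k\equiv\phi$.*

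*(i) For every $\phi>0$ there are a dimension $n$, a strictly convex quadratic on $\mathbb R^n$, a point $x_0$ and a diagonal $H_0\succ0$ such that $x_k$ converges to a nonstationary point.*

*(ii) Let $\phi>1$ and $\phi^{-1/8}<\rho<1$. For the quadratic with Hessian*

$$\begin{pmatrix}1&\rho&0\\\rho&1&0\\0&0&1\end{pmatrix},$$

*the same failure occurs for a nonempty open set of pairs $(x_0,H_0)$, where $H_0$ ranges over the positive diagonal matrices.*

Like the example for BFGS in [3], our examples rest on a cycle that repeats after rescaling. All entries of $H_k$ but one grow geometrically, so the stepsizes become summable and one variable never reaches its optimal value.

Split the indices into groups $I_1,I_2,I_3$ of sizes $n_1,n_2,1$, and let $b_i$ be the indicator vector of $I_i$ scaled to unit length. Let $f(x)=\frac12x^{\rm T}Ax$. Here $A$ acts on ${\rm span}\{b_1,b_2\}$ as a $2\times2$ matrix $G\succ0$, and as the identity on the orthogonal complement. Suppose that $g=\sum h_ib_i$ and that $H$ has the diagonal entry $d_i$ on $I_i$. The iteration preserves this form.

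For scale factors $T>0$ and $\ell\neq0$, put

$$D={\rm diag}(\hat d_1,\hat d_2)=\frac{{\rm diag}(d_1,d_2)}T,\qquad\hat h=\frac{(h_1,h_2)^{\rm T}}\ell,\qquad\varepsilon=\left(\frac1T,\ \frac{d_3}T,\ \frac{d_3h_3^2}{T\ell^2}\right).$$

Then $\alpha=\hat\alpha/T$, $\sigma=\ell^2\hat\sigma$ and $y^{\rm T}Hy=T\ell^2Q$, where

$$\hat\alpha=\frac{\hat h^{\rm T}D\hat h+\varepsilon_3}{\hat h^{\rm T}DGD\hat h+\varepsilon_2\varepsilon_3},\quad\hat s=-\hat\alpha D\hat h,\quad\hat y=G\hat s,\quad\hat\sigma=\hat\alpha(\hat h^{\rm T}D\hat h+\varepsilon_3),\quad Q=\hat y^{\rm T}D\hat y+\hat\alpha^2\varepsilon_2^2\varepsilon_3.$$

With $T$ and $\ell$ held fixed, one iteration reads

$$\begin{aligned}\hat h^+&=\hat h+\hat y,\qquad h_3^+=(1-\hat\alpha\varepsilon_2)h_3,\\\hat d_i^+&=\hat d_i+\frac1{n_i}\left[\frac{\varepsilon_1\hat s_i^2}{\hat\sigma}-\frac{\hat d_i^2\hat y_i^2}Q+\phi Q\Big(\frac{\hat s_i}{\hat\sigma}-\frac{\hat d_i\hat y_i}Q\Big)^2\right],\quad i=1,2,\\d_3^+&=d_3\left\{1+\hat\alpha^2\varepsilon_3\left[\frac{\varepsilon_1}{\hat\sigma}-\frac{\varepsilon_2^2}Q+\phi Q\Big(\frac1{\hat\sigma}-\frac{\varepsilon_2}Q\Big)^2\right]\right\}.\end{aligned} \tag{4.1}$$

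These formulas are analytic near $\varepsilon=0$ when $D\succ0$ and $\hat h\neq0$. We call the map $(D,\hat h)\mapsto(D^+,\hat h^+)$ at $\varepsilon=0$ the *limit iteration*. It commutes with separate rescalings of $D$ and $\hat h$.

Let $v$ and $m$ be formed from $D,\hat s,\hat y$. The $2\times2$ matrices $vv^{\rm T}$ and $D-D\hat y\hat y^{\rm T}D/Q$ both annihilate $\hat y$ when $\varepsilon=0$, so they are proportional. Their products with $D^{-1}$ have traces $m$ and $1$. The limit iteration therefore satisfies

$$\hat d_i^+=\hat d_i+\frac{V_{ii}-\hat d_i}{n_i},\qquad V=(1+\phi m)\left(D-\frac{D\hat y\hat y^{\rm T}D}Q\right). \tag{4.2}$$

**Lemma 4.2** *Suppose that two steps of the limit iteration, through positive definite matrices, take $(D_0,q)$ to $(\tau D_0,\lambda q)$, where $q\neq0$, $0<\lambda<1$ and $\tau\lambda^2>1$. Then some run of MCQN converges to a nonstationary point.*

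*Suppose also that the induced two-step map on $\hat d_2/\hat d_1$ and the direction of $\hat h$ has a Jacobian of spectral radius less than one at this fixed point. Then the failure occurs for a nonempty open set of data $(h_i,d_i)_{i\leqslant3}$.*

*Proof* We may assume that $\|q\|=1$ and $(D_0)_{11}=1$. Let $q_\perp$ be a unit vector orthogonal to $q$. Every two steps, reset $T=d_1$ and $\ell=q^{\rm T}(h_1,h_2)^{\rm T}$. Then (4.1) defines an analytic map $\Phi$ of

$$z=\big(\hat d_2-(D_0)_{22},\ q_\perp^{\rm T}\hat h,\ \varepsilon\big)\in\mathbb R^5$$

near the origin, and $\Phi(0)=0$. It multiplies $\varepsilon_1,\varepsilon_2,\varepsilon_3$ by analytic factors whose values at the origin are $1/\tau$, $1/\tau$ and $1/(\tau\lambda^2)$. All three values are less than one.

We first find an orbit that tends to the origin and has positive $\varepsilon$, by the Lyapunov–Perron method. Let $\Lambda=\Phi'(0)$ and $R(z)=\Phi(z)-\Lambda z$. Choose $r<1$ larger than the three values above and different from the modulus of every eigenvalue of $\Lambda$. Let $E_s$ and $E_u$ be the spectral subspaces for the moduli below and above $r$, with projections $P_s$ and $P_u$. For small $\zeta\in E_s$, the right-hand side of

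$$z_k=\Lambda^k\zeta+\sum_{j<k}\Lambda^{k-1-j}P_sR(z_j)-\sum_{j\geqslant k}(\Lambda|_{E_u})^{k-1-j}P_uR(z_j)$$

is a contraction on a small ball for the norm $\sup_kr^{-k}\|z_k\|$, because $R(0)=0$ and $R'(0)=0$. Its fixed point is an orbit of $\Phi$ with $\|z_k\|=O(\|\zeta\|r^k)$ and $z_0=\zeta+O(\|\zeta\|^2)$.

The projection $\pi z=\varepsilon$ satisfies $\pi\Lambda={\rm diag}(1/\tau,1/\tau,1/(\tau\lambda^2))\,\pi$. Hence $\pi$ vanishes on $E_u$, and $\pi E_s=\mathbb R^3$. Take $\zeta=t\zeta_0$ with $\pi\zeta_0=(1,1,1)$ and $t>0$ small. Then $\pi z_0$ is positive, so $z_0$ represents actual initial data, namely $T=1/\varepsilon_1$, $d_3=\varepsilon_2T$, $\ell=1$ and $h_3=\sqrt{\varepsilon_3/\varepsilon_2}$.

Along this run, $\ell$ is multiplied every two steps by a factor close to $\lambda$, so $h_1,h_2\to0$. The factors $1-\hat\alpha\varepsilon_2$ in (4.1) are positive and $\sum\hat\alpha\varepsilon_2<\infty$, so $h_3$ has a nonzero limit. Thus $g_k$ converges to a nonzero vector, and $x_k=A^{-1}g_k$ converges as well.

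Under the additional hypothesis, the block triangular matrix $\Lambda$ has spectral radius less than one. Every orbit that starts near the origin then stays near it and tends to it geometrically. The preceding paragraph applies to all such initial data with $h_3\neq0$. □

*Proof of Theorem 4.1* (i) Let $n_2=n_1+1$ and $\bar n=n_1+n_2$. For an angle $\chi$ and a number $p>0$ to be chosen, put $q=(\cos\chi,\sin\chi)^{\rm T}$ and $q_\perp=(-\sin\chi,\cos\chi)^{\rm T}$. Let $G$ have the matrix $\left(\begin{smallmatrix}1&-p\\-p&2p^2\end{smallmatrix}\right)$ in the basis $(q,q_\perp)$.

Start the limit iteration at $(I,q)$. If $D$ remains a multiple of $I$, the gradients are $q$, $pq_\perp$ and $q/2$, and the two steps have

$$m_1=p^2,\qquad m_2=1/(4p^2).$$

The lines orthogonal to $\hat y$ in these steps have the polar angles

$$\chi_1=\chi+\arctan\frac1p,\qquad\chi_2=\chi+\arctan\frac1{2p}.$$

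By (4.2), step $j$ multiplies $\hat d_1$ and $\hat d_2$ by

$$1+\frac{(1+\phi m_j)\cos^2\chi_j-1}{n_1}\qquad\text{and}\qquad1+\frac{(1+\phi m_j)\sin^2\chi_j-1}{n_2}.$$

Put $t_j=(\phi m_j-1)/(\phi m_j+1)$. If $\cos2\chi_j=-t_j/\bar n$, both factors equal $\tau_j=1+(\phi m_j-1)/\bar n$. It is therefore enough to arrange that $\chi_j=\frac\pi4+\frac12\arcsin(t_j/\bar n)$ for $j=1,2$. A suitable $\chi$ exists provided that

$$\arctan\frac1p-\arctan\frac1{2p}=\frac12\left(\arcsin\frac{t_1}{\bar n}-\arcsin\frac{t_2}{\bar n}\right). \tag{4.3}$$

Multiply (4.3) by $\bar n$ and let $\bar n\to\infty$. The left side tends to $2$ for $p=\bar n/4$ and to $1/2$ for $p=\bar n$. The right side tends to $1$ in both cases. So (4.3) has a root $p\in(\bar n/4,\bar n)$ for all large odd $\bar n$.

For this root, two steps take $(I,q)$ to $(\tau_1\tau_2I,q/2)$, with $\tau_1\geqslant\phi\bar n/16$ and $\tau_2\geqslant2/3$. If also $\bar n>96/\phi$, then $\tau_1\tau_2/4>1$, and Lemma 4.2 applies.

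(ii) Let $n_1=n_2=1$ and $G=\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$. Start from $D_0={\rm diag}(1,\rho^2)$ and $q=(1,0)^{\rm T}$. Then $\hat s=-q$, $\hat y=-(1,\rho)^{\rm T}$ and $m=\rho^4$. By (4.2),

$$\hat h^+=(0,-\rho)^{\rm T},\qquad D^+=\tau_0\,{\rm diag}(\rho^2,1),\qquad\tau_0=\frac{\rho^2(1+\phi\rho^4)}{1+\rho^4}.$$

By symmetry, the second step leads to $(\tau_0^2D_0,\rho^2q)$. The condition $\tau_0^2\rho^4>1$ of Lemma 4.2 is equivalent to $\phi\rho^8>1$.

It remains to check the spectral radius. By (4.2), $D^+$ is proportional to ${\rm diag}(\hat y_2^2,\hat y_1^2)$, and the exact line search makes $\hat h^+$ orthogonal to $\hat s$. Up to scaling, the new state thus depends only on the direction of $\hat s$. If $\hat s$ is parallel to $(1,t)^{\rm T}$, the next step is parallel to $(\Gamma(t),1)^{\rm T}$, where

$$\Gamma(t)=-t\,\frac{(\rho+t)^2}{(1+\rho t)^2}.$$

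The step after that is parallel to $(1,\Gamma(\Gamma(t)))^{\rm T}$. The Jacobian of the two-step map therefore has the eigenvalues $0$ and $\Gamma'(0)^2=\rho^4<1$. The second part of Lemma 4.2 completes the proof. □

For the values $\phi=4$ and $5$ favored by the experiments in [5], part (ii) applies with $\rho=0.85$. The condition number of this problem is below $13$.

A diagonal change of variables turns any of these runs into one with $H_0=I$. The examples also carry over to every larger pattern that has $n$ pairwise nonadjacent indices, such as the tridiagonal pattern of order $2n-1$. Place the example on those indices, extend $A$ and $H_0$ by the identity, and extend $x_0$ by zero. The off-diagonal entries of $W_k$ on $F$ then vanish, so its completion is its diagonal part.

## 5 Conclusions and Discussions

With exact line searches on a strictly convex quadratic, all dense members (1.3) of Broyden's family with $\phi_k\geqslant0$ terminate at the minimizer. After completion with an incorrect pattern, the parameter can decide whether the minimizer is found at all. Fixed parameters in $(0,1)$ tolerate small errors for every pattern, but each fixed positive parameter fails for some large error. Hoshino's parameter tolerates small errors for every pattern and arbitrary errors for block diagonal ones. By Corollary 3.5, it also gives a positive answer, for block diagonal patterns and this member of the convex family, to the global convergence question raised in [5].

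Two cases are not settled here. The first is a fixed $\phi\geqslant1$, in particular BFGS, with small $\delta$. Lemma 2.3 does not apply there, and Theorem 4.1 shows only that the tolerable $\delta$ is at most $\phi^{-1/8}$ when $\phi>1$. The second is Hoshino's parameter with large $\delta$ and a pattern that is not block diagonal, where our bound on the trace of $\tilde B_k$ is not available. We also do not claim that the exponent of $\kappa$ in Theorem 3.4 is the best possible.
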